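\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Limiting Every Coalition in Randomized Reviewer Assignment\\ via Spare Reviewer Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jecmen et al.\ (2020) showed how to sample an optimal reviewer assignment subject to a cap on the probability of each reviewer-paper pair. Under their algorithm with all caps equal to $1/2$, a collusion ring of any size can still obtain all of its targets with probability $1/2$. We strengthen their theorem to cover all sets of pairs at once. Our algorithm keeps the optimal marginals $F$ and all load constraints exactly. If each reviewer $r$ in a set $C$ of pairs has expected load $\Delta_r>0$ below the maximum, then $C$ is assigned with probability at most $\prod_{(r,p)\in C}(1+1/\Delta_r)(F_{rp}+\varepsilon)$. The running time is polynomial in the input size and $1/\varepsilon$. When all reviewers have slack at least $\Delta\ge1$, we show that the best possible factor per pair is $1+\Theta(\Delta^{-2})$, and we attain it in polynomial time once $\Delta$ exceeds a large absolute constant. Finally, consider instances with nonnegative similarities that stay feasible when the caps and the maximum load $k$ shrink by a fixed factor. As $k$ grows, bounding every set by the exact product of its caps costs an $O(k^{-2/3})$ fraction of the optimal similarity, and this exponent is tight.
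\end{abstract}

\section{Introduction}

Conferences assign reviewers using bids and profiles that the reviewers themselves supply, so a dishonest reviewer can steer the assignment toward a chosen paper. Jecmen, Zhang, Liu, Shah, Conitzer and Fang~\cite{jecmen} proposed randomization as a defense. Their main theorem gives a polynomial-time algorithm that maximizes expected similarity while assigning each reviewer $r$ to each paper $p$ with probability at most a given $Q_{rp}$. Two challenges remain when reviewers act together.

\paragraph{(1) A ring can succeed as often as one reviewer.} Place $n\ge2$ reviewers and $n$ papers on a cycle. Paper $i$ needs one review, from reviewer $i$ or reviewer $i+1$ with probability $1/2$ each. The sampler of~\cite{jecmen} preserves integral expected loads, so it gives everybody exactly one paper, whatever the maximum load $k$. With probability $1/2$, every reviewer $i$ then receives paper $i$. Independent choices would give $2^{-n}$.

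\paragraph{(2) Load constraints force correlation.} If $k=1$ in this example, no other lottery has the required marginals. A general guarantee must therefore depend on the \emph{slack} of a reviewer, that is, the maximum load minus the expected load. The slack that is needed should not grow with the size of the conference, the loads, or the size of the ring.

\medskip
We address both challenges. Our contributions are:
\begin{itemize}
\item {\bf A stronger sampling theorem.} We keep the conclusion of the main theorem of~\cite{jecmen}, and of its extension to reviewer partitions. We add a product bound for all sets of pairs, which loses a factor $1+1/\Delta_r$ for each pair whose reviewer has slack $\Delta_r>0$, up to an additive tolerance $\varepsilon$ (Section~\ref{secmain}). For example, take caps of $1/2$ and let realized loads reach $k+2$. Then any $s$ pairs occur together with probability at most $0.76^s$, and expected similarity and expected loads are unchanged.
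\item {\bf The optimal dependence on slack.} If all slacks are at least $\Delta\ge1$, the best factor is $1+\Theta(\Delta^{-2})$. A second algorithm attains this rate for $\Delta\ge2\cdot10^4$. As $\Delta\to0$, the factor $1+1/\Delta$ is optimal up to a logarithm (Section~\ref{secrate}).
\item {\bf The price of exact product bounds.} Suppose that similarities are nonnegative, the instance has a constant reserve (Section~\ref{secproblem}), and $k$ is large. Without overloading anybody, we bound every set of pairs by the product of its caps and lose an $O(k^{-2/3})$ fraction of the similarity. No lottery does better in the worst case (Section~\ref{secprice}).
\end{itemize}

\section{Related Literature}

Work following~\cite{jecmen} makes the marginals more random~\cite{xu} and adds further robustness goals~\cite{cui}. Another approach forbids short review cycles using known authorship~\cite{boehmer}. Our bounds need no knowledge of who colludes, and our samplers accept marginals from any optimizer.

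Marginals are usually implemented by dependent rounding~\cite{gkps,budish}. The scheme of~\cite{gkps} satisfies the product bound for pairs that all share one reviewer or all share one paper. Chekuri, Vondr\'ak and Zenklusen~\cite{cvz} and Bansal~\cite{bansal} prove tail bounds for arbitrary sets after shrinking the marginals or relaxing the constraints. Those bounds lose a factor in the exponent, whereas we lose a constant factor per pair. Strong negative correlation is available when only one side has degree constraints~\cite{harris}. Closest to our second algorithm, Akbas and Sra~\cite{akbas} show that an unbiased rounding with error $\Delta$ exists whose relative entropy from independent rounding scales as $\Delta^{-2}$. Their entropy budget is a total over the whole instance. Ours is a bound on the probability of each set, with a loss depending only on the size of that set and on the slack.

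Our first algorithm uses maximum-entropy distributions~\cite{singh}. For ordinary matchings, their correlation inequalities go back to Heilmann and Lieb~\cite{hl}, and Kahn and Kayll~\cite{kk} derived approximate independence of distant edges from slack. Negative correlation among matched vertices was recently used for rounding in~\cite{santa}. Lemma~\ref{lemcouple} adapts the recursive coupling of Chen and Gu~\cite{chengu} to flows, and our implementation calls the counting algorithm of Chen and Liu~\cite{chenliu}.

Our second algorithm rounds one binary digit at a time, as in~\cite{lsv}. Its weight function is a diagonal case of the one in~\cite{akbas}, and similar functions appear in the recent proofs of the Koml\'os conjecture~\cite{gfl,kl}. In combinatorics, distributions satisfying product bounds are called \emph{spread}~\cite{fknp}.

\section{Background and Problem Statements}\label{secproblem}

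There are $n$ reviewers, $d$ papers, integer loads $k$ and $\ell$, and a partition of the reviewers into subsets. A \emph{fractional assignment} is a matrix $F\in[0,1]^{n\times d}$ with
\[
\sum_r F_{rp}=\ell,\qquad \sum_p F_{rp}\le k,\qquad \sum_{r\in I}F_{rp}\le1
\]
for all papers $p$, reviewers $r$ and subsets $I$. An \emph{assignment} $M$ is an integral fractional assignment, which we also view as a set of pairs. A random assignment \emph{implements} $F$ if $\E M=F$. The \emph{slack} of $r$ is $\Delta_r(F)=k-\sum_pF_{rp}$. A \emph{coalition} is any set $C$ of reviewer-paper pairs.

Given similarities $S$ and caps $Q\in[0,1]^{n\times d}$, the Partition-Constrained Problem of~\cite{jecmen} asks for a random assignment maximizing $\E\langle S,M\rangle$ subject to $\E M\le Q$. The Pairwise-Constrained Problem is the case of singleton subsets. Theorems~1 and~3 of~\cite{jecmen} solve these problems by implementing an optimum of the linear program
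\begin{equation}\label{lp}
\mathrm{OPT}=\max\{\langle S,F\rangle: F\text{ is a fractional assignment and }F\le Q\}.
\end{equation}
We measure how close to independent an implementation can be.

\begin{defn}[Coalition factor]
For $\Delta>0$, let $\kappa(\Delta)$ be the infimum of those $\kappa$ for which, in every instance, every fractional assignment $F$ with all slacks at least $\Delta$ has an implementation satisfying $\P[C\subseteq M]\le\prod_{e\in C}\kappa F_e$ for all coalitions $C$.
\end{defn}

Program chairs may instead want to impose product bounds directly.

\begin{defn}[Coalition-Constrained Problem]
Given $S$ and $Q$, maximize $\E\langle S,M\rangle$ over random assignments with $\P[C\subseteq M]\le\prod_{e\in C}Q_e$ for all coalitions $C$.
\end{defn}

Its value is at most $\mathrm{OPT}$. An instance has \emph{reserve} $\gamma\in(0,1)$ if some fractional assignment $H\le(1-\gamma)Q$, of any quality, has all reviewer loads at most $(1-\gamma)k$.

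Inputs to algorithms are rational, and coins of rational bias can be flipped exactly. We write $\one_u$ for a unit vector and $\|\cdot\|$ for the Euclidean norm. We use the standard procedure of pushing flow around fractional cycles~\cite{gkps,budish,jecmen}.

\begin{fact}[Flow rounding]\label{factflow}
Given a rational flow with integer supplies, one can sample in polynomial time an integer flow with the same supplies and the same expectation, in which each arc value is rounded up or down.
\end{fact}

Apply this to $DF$ for a positive integer $D$. The result is a random fractional assignment with mean $F$ and entries in $\mathbb{Z}/D$, whose entries and reviewer loads are within $1/D$ of those of $F$.

\section{Randomized Assignment with Bounds on All Coalitions}\label{secmain}

We begin with our strengthening of the main theorem of~\cite{jecmen}.

\begin{thm}\label{thmmain}
Given a fractional assignment $F$ and $\varepsilon\in(0,1]$, one can sample, in time polynomial in the input size and $1/\varepsilon$, an assignment $M$ that implements $F$ exactly and satisfies
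\begin{equation}\label{eqmain}
\P[C\subseteq M]\le\prod_{(r,p)\in C}\Big(1+\frac1{\Delta_r(F)}\Big)(F_{rp}+\varepsilon)
\end{equation}
for every coalition $C$ whose reviewers have positive slack. An implementation satisfying~\eqref{eqmain} with $\varepsilon=0$ also exists.
\end{thm}

Reviewers outside $C$ need no slack. For a general coalition, one applies the bound after dropping the pairs with zero slack or with a factor above $1$.

\begin{cor}\label{cormain}
Let $F$ be an optimum of~\eqref{lp}. In the running time of Theorem~\ref{thmmain}, one can sample:
\begin{enumerate}
\item[(i)] an optimal solution to the Pairwise- or Partition-Constrained Problem that satisfies~\eqref{eqmain};
\item[(ii)] for any integer $\Delta\ge1$, an assignment with maximum load $k+\Delta$, expected loads at most $k$, marginals $F$, and $\P[C\subseteq M]\le\prod_{e\in C}(1+1/\Delta)(Q_e+\varepsilon)$ for all $C$.
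\end{enumerate}
\end{cor}

Both parts are Theorem~\ref{thmmain} applied to $F$, the second with $k+\Delta$ in place of $k$. The bound in (ii) does not depend on the bids. We prove the theorem in the next three subsections.

\subsection{Adding One Unit of Supply}

Consider a loopless directed graph with positive arc weights. Each vertex is either \emph{ordinary} or a \emph{sink}. A sink has an integer capacity and no outgoing arcs. Given integer supplies $b$ and a set $X$ of arcs, the \emph{excess} of a vertex $v$ is $b_v+\mathrm{in}_X(v)-\mathrm{out}_X(v)$. Call $X$ feasible if the excess is zero at each ordinary vertex and at most the capacity at each sink. The weight of $X$ is the product of its arc weights. Let $Z(b)$ be the total weight of feasible sets. If $Z(b)>0$, let $\pi_b$ choose a feasible set with probability proportional to its weight.

\begin{lemma}\label{lemcouple}
If $Z(b)>0$ and $Z(b+\one_u)>0$, then $\pi_b$ and $\pi_{b+\one_u}$ can be coupled so that every excess is at least as large in the second sample as in the first.
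\end{lemma}
\begin{proof}
We induct on the number of arcs. If $u$ is isolated, it must be a sink and the two distributions coincide, so we use the same arc set twice.

Otherwise, the mean of $\mathrm{in}(u)-\mathrm{out}(u)$ is no larger under $\pi_{b+\one_u}$ than under $\pi_b$. For an ordinary $u$ it drops by one. For a sink $u$, the second distribution is the first conditioned on an upper bound on $\mathrm{in}(u)$. So some arc either enters $u$ and is no more likely under $\pi_{b+\one_u}$, or leaves $u$ and is no less likely. Let $v$ be its other endpoint.

Couple the two indicators of this arc monotonically. Delete the arc, absorbing its value into the supplies of its endpoints, which preserves all excesses. If the indicators agree, the second supply vector still exceeds the first by $\one_u$. If they disagree, it exceeds the first by $\one_v$. In both cases the induction hypothesis couples the conditional distributions.
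\end{proof}

\begin{lemma}\label{lemineq}
(i) For ordinary vertices $u,v$, we have $Z(b)Z(b-\one_u-\one_v)\le Z(b-\one_u)Z(b-\one_v)$.

(ii) Let $V$ be the capacity of a sink minus its excess under $\pi_b$. Then $\P[V>0]\ge\E V/(1+\E V)$.
\end{lemma}
\begin{proof}
For (i), assume the left side is positive. Add an arc of weight $1$ from $v$ to a new sink of capacity $1$ and supply $0$. By Lemma~\ref{lemcouple}, this arc is at least as likely with supplies $b$ as with $b-\one_u$:
\[
\frac{Z(b-\one_v)}{Z(b)+Z(b-\one_v)}\ge\frac{Z(b-\one_u-\one_v)}{Z(b-\one_u)+Z(b-\one_u-\one_v)}.
\]
This rearranges to (i).

For (ii), call the sink $r$ and assume $\E V>0$. Then $\pi_{b+\one_r}$ is $\pi_b$ conditioned on $V>0$. In the coupling, the inflow to $r$ falls by at most one. Hence $\E V/\P[V>0]=\E[V\mid V>0]\le\E V+1$.
\end{proof}

\subsection{Bounding the Probability of a Coalition}

Let $\Omega_F$ be the set of assignments that meet with equality every constraint that $F$ meets with equality. By Fact~\ref{factflow}, $F$ lies in the convex hull of $\Omega_F$. For $\theta\in\R^{n\times d}$, let $\nu_\theta(M)\propto\exp\langle\theta,M\rangle$ on $\Omega_F$, and let $G(\theta)$ be its mean. The same reviewers have positive slack in $G(\theta)$ and in $F$.

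\begin{lemma}\label{lemgibbs}
Let $M\sim\nu_\theta$ and $G=G(\theta)$. If the reviewers of $C$ have positive slack, then
\[
\P[C\subseteq M]\le\prod_{(r,p)\in C}\big(1+1/\Delta_r(G)\big)G_{rp}.
\]
\end{lemma}
\begin{proof}
Create a vertex for each paper $p$, each subset-paper pair $(I,p)$, each pair $e=(r,p)$, and each reviewer $r$. For $r\in I$, use the arcs $p\to(I,p)\to e\to r$, with a single arc from $p$ to $(I,p)$. The arc into $e$ has weight $\exp(\theta_e)$ and all other arcs have weight $1$. Papers have supply $\ell$, and reviewers are sinks of capacity $k$.

The matrix $F$ defines a flow in this network. Delete the arcs on which it is $0$ or $1$, absorbing their values into the supplies. Make each reviewer with zero slack ordinary, lowering its supply by $k$. With the resulting supplies $b$, feasible sets correspond to $\Omega_F$, and $\pi_b$ is $\nu_\theta$.

We may assume that $\P[C\subseteq M]>0$ and that $0<F_e<1$ on $C$. For $B\subseteq C$, put $z(B)=Z(b-\sum_{e\in B}\one_e)$. This counts the arc sets in which each $e\in B$ uses its incoming arc but not its outgoing arc: the paper gets its review, and the reviewer is not charged.

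Take an assignment containing $C$ and remove the outgoing arcs of $B$. The result is feasible for $z(B)$, because these arcs end in sinks. This map is injective and preserves weight, so every $z(B)$ is positive and
\[
\P[C\subseteq M]\le\frac{z(C)}{z(\emptyset)}\le\prod_{e\in C}\frac{z(\{e\})}{z(\emptyset)}.
\]
The second inequality holds because $\ln z$ is submodular by Lemma~\ref{lemineq}(i).

For a single pair $e=(r,p)$, the removed arc can be restored exactly when $r$ is below capacity. Lemmas~\ref{lemcouple} and~\ref{lemineq}(ii) therefore give
\[
G_e\,\frac{z(\emptyset)}{z(\{e\})}=\pi_{b-\one_e}[r\text{ is below capacity}]\ge\pi_b[r\text{ is below capacity}]\ge\frac{\Delta_r(G)}{1+\Delta_r(G)}.
\]
Combining the two displays proves the lemma.
\end{proof}

\subsection{Implementing the Marginals Exactly}\label{secexact}

Let $N=nd$ and $\phi(\theta)=\ln\sum_{M\in\Omega_F}\exp\langle\theta,M-F\rangle$. Then $\phi(0)\le N$, and $\phi\ge0$ because $F$ lies in the convex hull of $\Omega_F$. The gradient is $G(\theta)-F$, and the Hessian is a covariance matrix of norm at most $N$. A gradient step of size $1/N$ thus lowers $\phi$ by at least $\|\nabla\phi\|^2/(2N)$, so $G(\theta)\to F$ along gradient descent. By Lemma~\ref{lemgibbs}, any limit point of the distributions $\nu_\theta$ proves the case $\varepsilon=0$.

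An efficient algorithm can fit $\theta$ only approximately. We remove the resulting bias by passing the observed error on to a later round. Set
\[
D=\lceil20/\varepsilon^2\rceil,\qquad \rho=(\varepsilon/2)^N,\qquad T=\lceil\log_2(2/\rho)\rceil,\qquad \tau=\frac1{DN(T+1)}.
\]
Use Fact~\ref{factflow} to round $F$ to $F^0$ with entries in $\mathbb{Z}/D$. From now on, $\nu_\theta$ is defined on $\Omega=\Omega_{F^0}$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Search for $\theta$ with $\|G(\theta)-F^t\|\le5\tau/8$.
\item Draw a fresh batch of samples from $\nu_\theta$, with average $\bar M$. Abort unless all samples lie in $\Omega$ and $\|\bar M-F^t\|\le\tau$.
\item With probability $1/2$, output a uniformly random member of the batch. Otherwise continue with $F^{t+1}=2F^t-\bar M$.
\end{enumerate}
On aborting, or on reaching $t=T$, output a flow rounding of the current $F^t$. Appendix~\ref{apximpl} implements Steps 1 and 2 in polynomial time, so that sampling errors, failed searches and aborts have total probability at most $\rho/2$.

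\paragraph{Feasibility and marginals.} Each $F^t$ meets the constraints that are tight at $F^0$ with equality, and $\|F^t-F^0\|\le t\tau$. Every other constraint has a gap of at least $1/D$ at $F^0$ and involves at most $N$ entries. So $F^t$ is a fractional assignment in the convex hull of $\Omega$. Since $F^t=(\bar M+F^{t+1})/2$, backward induction shows that the output has conditional mean $F^t$ at the start of round $t$, whatever errors occur. Hence $\E M=\E F^0=F$.

\paragraph{Coalitions.} We may drop from $C$ all pairs whose factor in~\eqref{eqmain} is at least $1$, and assume that some pair remains. The remaining reviewers have $\Delta_r(F)>\varepsilon$. After a successful search, the entries and loads of $G=G(\theta)$ are within $2/D\le\varepsilon^2/10$ of those of $F$. Thus
\[
\Big(1+\frac1{\Delta_r(G)}\Big)G_{rp}\le\Big(1+\frac1{\Delta_r(F)}\Big)\Big(1+\frac\varepsilon5\Big)\Big(F_{rp}+\frac\varepsilon{10}\Big)\le\Big(1+\frac1{\Delta_r(F)}\Big)\Big(F_{rp}+\frac\varepsilon2\Big).
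\]
Let $\Pi$ be the product of the right side over $C$. By Lemma~\ref{lemgibbs}, a random member of a fresh exact batch contains $C$ with probability at most $\Pi$. Round $t$ is reached with probability at most $2^{-t}$, so
\[
\P[C\subseteq M]\le\sum_{t<T}2^{-t-1}\Pi+2^{-T}+\rho/2\le\Pi+(\varepsilon/2)^{|C|}.
\]
This is at most the right side of~\eqref{eqmain}, which proves Theorem~\ref{thmmain}.

\section{Randomized Assignment with Optimal Dependence on Slack}\label{secrate}

We now ask whether the factor $1+1/\Delta$ can be lowered. We first give lower bounds, and then an algorithm that matches the bound for large slack.

\subsection{Limits on Any Sampler}

\begin{thm}\label{thmlower}
For integers $\Delta\ge1$, we have $\kappa(\Delta)\ge1+\frac1{6(2\Delta+1)^2}$. For $0<\Delta\le1/4$, we have $\kappa(\Delta)\ge\frac1{\mathrm{e}\Delta\lceil\ln(1/\Delta)\rceil}$.
\end{thm}
\begin{proof}
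Both instances have $\ell=1$ and singleton subsets. For the first bound, take $m=3(2\Delta+1)^2$, two reviewers, $2m$ papers, $k=m+\Delta$ and $F\equiv1/2$. There are at most $(2\Delta+1)\binom{2m}m\le4^m/\sqrt{3\pi}$ assignments. Each is a coalition of probability at most $(\kappa/2)^{2m}$. So $\kappa^{2m}\ge\sqrt{3\pi}>\mathrm{e}$, and $\kappa\ge1+1/(2m)$.

For the second bound, take $k=1$, $m=\lceil\ln(1/\Delta)\rceil$, reviewers $0,\dots,m$ and papers $1,\dots,m$. Set $F_{ii}=i\Delta$ and $F_{i-1,i}=1-i\Delta$. All slacks are at least $\Delta$, since $(m+1)\Delta\le1$. If reviewer $1$ gets paper $1$, then every reviewer $i\ge1$ must get paper $i$. Hence $\Delta\le\kappa^m m!\,\Delta^m\le(\kappa m\Delta)^m$. The bound follows from $\Delta^{1/m}\ge1/\mathrm{e}$.
\end{proof}

\subsection{Attaining the Quadratic Rate}

\begin{thm}\label{thmrate}
Let $c=4\cdot10^8$. Given a fractional assignment $F$ with all slacks at least $\Delta\ge\sqrt c$, one can sample in polynomial time an assignment $M$ that implements $F$ exactly and satisfies
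\[
\P[C\subseteq M]\le\prod_{e\in C}\Big(1+\frac c{\Delta^2}\Big)F_e\qquad\text{for all coalitions }C.
\]
\end{thm}

For $1\le\Delta\le\sqrt c$, Theorem~\ref{thmmain} gives $\kappa(\Delta)\le1+1/\Delta\le1+c/\Delta^2$. Since $\kappa$ is nonincreasing, Theorem~\ref{thmlower} yields the following.

\begin{cor}
For $\Delta\ge1$, we have $\kappa(\Delta)=1+\Theta(\Delta^{-2})$.
\end{cor}

The algorithm has two parts. The first produces nearly independent signs that balance a family of vectors. The second uses these signs to remove the binary digits of $F$.

\subsubsection{Sampling Nearly Independent Signs}

We start with one continuous step. Let $\psi(t)=\max\{0,1-t^2\}$ and $w(y)=\prod_{r=1}^n\psi(y_r)^2$. Let $U$ be uniform on $[-1,1]$.

\begin{lemma}\label{lemstep}
Let $u_1,\dots,u_m\in\R^n$ have norm at most $1/4$. Let $\xi\in[-1,1]^m$ have density proportional to $w(\sum_i\xi_iu_i)$. For every $A\subseteq[m]$ and all nonnegative measurable functions $f_i$,
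\[
\E\prod_{i\in A}f_i(\xi_i)\le\prod_{i\in A}(1+3\|u_i\|^2)\,\E f_i(U).
\]
\end{lemma}

The proof is in Appendix~\ref{apxstep}. The vector $\xi$ is symmetric and satisfies $\|\sum_i\xi_iu_i\|_\infty\le1$. We repeat this step to move coordinates toward $\pm1$. A coordinate that stays away from both endpoints is counted as agreeing with either sign.

\begin{lemma}\label{lemsigns}
Let $v_1,\dots,v_m\in\R^n$ have norm at most $\delta$, where $\delta>0$, and let $0<\eta<1$. In time polynomial in the input size and $\log(1/\eta)$, one can sample $x\in[-1,1]^m$ with $\E x=0$ and $\|\sum_ix_iv_i\|_\infty\le1$ such that, for all $A\subseteq[m]$ and $a\in\{\pm1\}^A$,
\[
\P[a_ix_i\ge-1+\eta\text{ for all }i\in A]\le(1/2+10^6\delta^2)^{|A|}+\eta.
\]
\end{lemma}
\begin{proof}
Let $\beta_t=0.01\cdot0.99^t$, $\alpha_t=\delta/\beta_t$ and $\sigma(z)=1-|z|$. Let $T$ be the least nonnegative integer with $100\alpha_T^2\sqrt\eta\ge1$. Start from $x=0$. In round $t=0,\dots,T-1$, call $i$ \emph{active} if $\alpha_t\sigma(x_i)\le1/4$. Apply Lemma~\ref{lemstep} to the vectors $u_i=\sigma(x_i)v_i/\beta_t$ of the active coordinates, and add $\sigma(x_i)\xi_i$ to each active $x_i$.

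The process is a martingale in $[-1,1]^m$. Round $t$ moves each coordinate of $\sum_ix_iv_i$ by at most $\beta_t$, and $\sum_t\beta_t\le1$. For the probability bound, define
\[
g_t(z)=\min\Big\{1,\ \frac{1+z}2+100\alpha_t^2\sqrt{\sigma(z)}\Big\}.
\]
We claim that $\prod_{i\in A}g_t(a_ix_i)$ is a supermartingale. Condition on the start of round $t$. If a factor currently equals $1$, bound its next value by $1$.

For any other factor, write $z=a_ix_i$ and $\sigma=\sigma(z)$. Then $\alpha_t^2\sigma^2\le\alpha_t^2\sqrt\sigma<1/100$, so $i$ is active. The distance from $z+\sigma U$ to the endpoint nearest $z$ is uniform on $[0,2\sigma]$, which gives $\E\sqrt{1-|z+\sigma U|}\le\frac{2\sqrt2}3\sqrt\sigma$. Using $g_{t+1}\le1$, we obtain
\[
(1+3\alpha_t^2\sigma^2)\,\E g_{t+1}(z+\sigma U)\le\frac{1+z}2+\Big(\frac{100}{0.99^2}\cdot\frac{2\sqrt2}3+3\Big)\alpha_t^2\sqrt\sigma\le g_t(z).
\]
Lemma~\ref{lemstep}, applied to these factors, proves the claim.

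Initially $g_0(0)\le1/2+10^6\delta^2$. At the end, $g_T(z)=1$ for every $z\ge-1+\eta$. If $\sigma(z)\ge\eta$, this follows from the choice of $T$. Otherwise $z>0$, so $(1+z)/2=1-\sigma(z)/2$, while $100\alpha_T^2\sqrt{\sigma(z)}\ge\sigma(z)$. This proves the bound without the additive $\eta$. Appendix~\ref{apximpl} spends that term on a polynomial-time implementation.
\end{proof}

\subsubsection{Rounding One Digit at a Time}

We now prove Theorem~\ref{thmrate}. Take the least $J\ge1$ such that $2^{-J}\le F_e/\Delta^2$ whenever $F_e>0$. Use Fact~\ref{factflow} to round $F$ to $F^J$ with entries in $2^{-J}\mathbb{Z}$. Then $F^J\le(1+\Delta^{-2})F$. For $j=J,\dots,1$, we turn $F^j$ into a matrix $F^{j-1}$ with entries in $2^{1-j}\mathbb{Z}$, and finally output $M=F^0$.

\paragraph{Forming couples.} Call an entry \emph{odd} if it is an odd multiple of $2^{-j}$. Each paper has an even number of odd entries. Group them into couples, first within each subset of the partition as far as possible, and then arbitrarily within the paper. Let $m$ be the total number of couples. Couple $i$, consisting of $(r,p)$ and $(r',p)$, receives a sign $s_i$. We add $2^{-j}s_i$ to its first entry and subtract $2^{-j}s_i$ from its second.

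For any signs, the entries become even and stay in $[0,1]$, and paper loads are unchanged. A sum $\sum_{r\in I}F^j_{rp}$ changes only if it is an odd multiple of $2^{-j}$, and then only by $2^{-j}$. So it remains at most $1$.

\paragraph{Choosing the signs.} Let $\omega_j=(\Delta/4)(2/3)^j$ and $v_i=2^{-j}(\one_r-\one_{r'})/\omega_j$. These vectors have norm at most $\delta_j=6(3/4)^j/\Delta<1$. If $m\ge1$, draw $x$ from Lemma~\ref{lemsigns} with $\eta=\delta_j^{2m}/(m+1)$.

Let couple $i$ send $(1+x_i)/2$ units of flow to $r$ and $(1-x_i)/2$ units to $r'$, and let all reviewers forward their inflow to a common vertex. Round this flow by Fact~\ref{factflow}. Set $s_i=1$ if the unit goes to $r$, and $s_i=-1$ otherwise. Then $\E[s\mid x]=x$, so $\E[F^{j-1}\mid F^j]=F^j$ and $\E M=F$.

Using $x$ in place of $s$ would change each reviewer load by at most $\omega_j$. Rounding the flow adds at most $2^{1-j}$. The total change is at most
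\[
2^{-J}+\sum_{j=1}^J(\omega_j+2^{1-j})\le\Delta/2+2\le\Delta,
\]
so $M$ is always an assignment.

\paragraph{Bounding coalitions.} Condition on $F^j$. If $a_ix_i<-1+\eta$, then $s_i=a_i$ has conditional probability less than $\eta$. Hence, for nonempty $A$,
\begin{equation}\label{eqsigns}
\P[s_i=a_i\text{ for all }i\in A]\le(1/2+10^6\delta_j^2)^{|A|}+(m+1)\eta\le2^{-|A|}(1+3\cdot10^6\delta_j^2)^{|A|}.
\end{equation}
Let $A$ be the set of couples that meet $C$, so $|A|\le|C|$. The product $\prod_{e\in C}F^{j-1}_e$ is a nonnegative function of the signs in $A$. Under independent fair signs, its mean is at most $\prod_{e\in C}F^j_e$. Indeed, a couple with one entry in $C$ keeps its mean, and a couple with both entries $y,y'$ in $C$ contributes $yy'-4^{-j}$. By~\eqref{eqsigns},
\[
\E\Big[\prod_{e\in C}F^{j-1}_e\ \Big|\ F^j\Big]\le(1+3\cdot10^6\delta_j^2)^{|C|}\prod_{e\in C}F^j_e.
\]
We multiply over $j$ and use $\sum_{j\ge1}\delta_j^2=324/(7\Delta^2)$. The total factor per pair, including the initial rounding, is at most $\exp(1.4\cdot10^8/\Delta^2)\le1+c/\Delta^2$. This proves Theorem~\ref{thmrate}.

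\section{Randomized Assignment with Exact Product Constraints}\label{secprice}

Program chairs can create slack by giving up a little similarity. Theorem~\ref{thmrate} does so at the optimal rate.

\begin{thm}\label{thmprice}
(i) Suppose that $S\ge0$, the instance has reserve $\gamma$, and $\Delta:=\lceil(ck)^{1/3}\rceil\le\gamma k$. Then one can sample in polynomial time a feasible solution to the Coalition-Constrained Problem with value at least
\[
\Big(1-\frac\Delta{\gamma k}\Big)\mathrm{OPT}=\big(1-O(\gamma^{-1}k^{-2/3})\big)\mathrm{OPT}.
\]

(ii) For every $k\ge4$, there is an instance with $S\ge0$, $Q\equiv1/2$, reserve $1/2$ and $\mathrm{OPT}>0$ in which every feasible solution has value at most $(1-k^{-2/3}/50)\mathrm{OPT}$.
\end{thm}
\begin{proof}
For (i), solve~\eqref{lp} with caps $(1-\Delta/k)Q$ and maximum load $k-\Delta$. Let $F^*$ be an optimum of the original program, let $H$ witness the reserve, and put $\lambda=\Delta/(\gamma k)$. The matrix $(1-\lambda)F^*+\lambda H$ is feasible for the new program, whose value is therefore at least $(1-\lambda)\mathrm{OPT}$. Implement its optimum by Theorem~\ref{thmrate}, with maximum load $k$. The theorem applies because $\Delta^3\ge ck\ge c\Delta$. The product constraints hold because $(1+c/\Delta^2)(1-\Delta/k)\le1$.

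For (ii), let $\ell=1$, $t=\lfloor(k/4)^{1/3}\rfloor$ and $m=4t^2\le k$, with singleton subsets. There are two teams of reviewers, $\{a,a'\}$ and $\{b,b'\}$, and eight other reviewers. Each team has $2k-m$ \emph{local} papers, with similarity $1$ to both of its members. There are also $2m$ \emph{shared} papers. Half have similarity $t$ to $a$ and $b$, and half have similarity $t$ to $a'$ and $b'$. All other similarities are zero.

Spreading the $4k$ papers uniformly over the eight other reviewers shows reserve $1/2$. Splitting each paper equally between its two experts is feasible, so $\mathrm{OPT}=2mt+2(2k-m)\le6k$.

An assignment that loses less than $t$ must give every shared paper to one of its experts. If the first team gets $X$ of them, then at least $|X-m|$ local papers miss their experts, so $|X-m|<t$. There are at most $2t\binom{2m}m\le4^m/\sqrt\pi$ such placements of the shared papers. Each has probability at most $4^{-m}$. The expected loss is therefore at least $(1-1/\sqrt\pi)t$. Since $t\ge\frac12(k/4)^{1/3}$, this exceeds $6k\cdot k^{-2/3}/50$.
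\end{proof}

\section{Discussion}

Spare reviewer capacity turns a bound on single pairs into a bound on all coalitions, with no change to the marginals. The guarantee also covers partial success. If $y_e$ is the factor of pair $e$ in~\eqref{eqmain}, a union bound shows that at least $j$ pairs of $C$ are assigned with probability at most $(\sum_{e\in C}y_e)^j/j!$.

These results are theoretical, and we have not run experiments. Both algorithms call expensive polynomial-time samplers. The constant in Theorem~\ref{thmrate} is so large that Theorem~\ref{thmmain} gives the better bound at every realistic load. Finding a fast combinatorial sampler, the leading constant of $\kappa(\Delta)-1$, and the exact order of $\kappa(\Delta)$ as $\Delta\to0$ are open problems.

\appendix
\bigskip
\noindent{\LARGE\bf Appendices}

\section{Proof of Lemma~\ref{lemstep}}\label{apxstep}

We use Pr\'ekopa's theorem~\cite{prekopa}, which states that marginals of log-concave functions are log-concave. Let $U_1,\dots,U_m$ be independent copies of $U$. For $B\subseteq[m]$, let $Y=\sum_{i\in B}U_iu_i$ and $W_B(h)=\E\,w(Y+h)$. The function $W_B$ is even and log-concave, so it is largest at $0$, where it is positive. The density of $(\xi_i)_{i\in A}$ at a point $a$, relative to the uniform distribution, is therefore
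\begin{equation}\label{eqdensity}
\frac{W_{[m]\setminus A}(\sum_{i\in A}a_iu_i)}{W_{[m]}(0)}\le\frac{W_{[m]\setminus A}(0)}{W_{[m]}(0)}.
\end{equation}
We show below that, for all $B$ and $h$,
\begin{equation}\label{eqflat}
W_B(h)\ge\big(1-\tfrac{15}2\|h\|^2\big)W_B(0).
\end{equation}
For $i\notin B$, this gives
\[
W_{B\cup\{i\}}(0)=\E\,W_B(Uu_i)\ge\big(1-\tfrac52\|u_i\|^2\big)W_B(0)\ge\frac{W_B(0)}{1+3\|u_i\|^2},
\]
where the last step uses $\|u_i\|^2\le1/15$. Adding the elements of $A$ one at a time bounds~\eqref{eqdensity} by $\prod_{i\in A}(1+3\|u_i\|^2)$, which proves the lemma.

To prove~\eqref{eqflat}, we first note that $\psi(t+s)\psi(t-s)\ge\psi(t)^2-4s^2$ for $|t|<1$. If $|t|+|s|<1$, the left side equals $\psi(t)^2-2s^2(1+t^2)+s^4$. Otherwise $\psi(t)\le2(1-|t|)\le2|s|$, and the right side is nonpositive. For $y\in(-1,1)^n$, the AM--GM inequality now gives
\begin{equation}\label{eqpoint}
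\frac{w(y+h)+w(y-h)}2\ge w(y)\prod_r\max\Big\{0,1-\frac{4h_r^2}{\psi(y_r)^2}\Big\}\ge w(y)-\sum_r4h_r^2\,\frac{w(y)}{\psi(y_r)^2}.
\end{equation}

Fix $r$, and let $\mu$ be the distribution of $Y_r$ weighted by $\prod_{r'\ne r}\psi(Y_{r'})^2$, without normalization. By Pr\'ekopa's theorem, $\mu$ is either a point mass at $0$ or has an even log-concave density. Such a density is nonincreasing in $|t|$, as is $\psi(t)^2$. The average of $\psi^2$ on $[-1,1]$ is $8/15$, so Chebyshev's integral inequality gives
\[
W_B(0)=\int\psi^2\,d\mu\ge\frac8{15}\,\mu\big((-1,1)\big)=\frac8{15}\,\E\Big[\frac{w(Y)}{\psi(Y_r)^2};\ Y\in(-1,1)^n\Big].
\]
This also holds for a point mass. Take expectations in~\eqref{eqpoint} on the event $Y\in(-1,1)^n$. Since $w\ge0$ and $W_B$ is even, we obtain~\eqref{eqflat}. \qed

\section{Polynomial-Time Implementation}\label{apximpl}

\paragraph{Steps 1 and 2 of Section~\ref{secexact}:} We use the following result.

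\begin{fact}[{\cite[Corollary C.22]{chenliu}}]
Consider a directed graph with integer supplies. For each arc $a$, let $w_a(0),\dots,w_a(c_a)$ be an explicitly given nonzero, nonnegative, log-concave table with interval support. There is a fully polynomial randomized approximation scheme for $\sum_f\prod_aw_a(f_a)$, where $f$ ranges over the feasible integer flows.
\end{fact}

This class is closed under fixing the value of an arc. The reduction from sampling to counting~\cite{jvv} therefore samples these weighted flows within total variation distance $\zeta$, in time polynomial in the input size and $\log(1/\zeta)$. To sample $\nu_\theta$, take the network of Lemma~\ref{lemgibbs} and join each sink to a new root that absorbs the net supply. Each new arc has all weights $1$, and its capacity is the remaining capacity of the sink, truncated at $d$. If $\theta$ is polynomially bounded, the weights $\exp(\theta_e)$ can be approximated to exponentially small relative error with polynomially many bits.

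In round $t$, define $\phi$ using the set $\Omega$ and the target $F^t$. As before, $\phi\ge0$ and $\phi(0)\le N$. Start at $\theta=0$, and use a batch of samples to compute an estimate $g$ of $\nabla\phi(\theta)$ with error at most $\tau/8$. If $\|g\|\le\tau/2$, stop; then $\|G(\theta)-F^t\|\le5\tau/8$. Otherwise replace $\theta$ by $\theta-g/N$. This lowers $\phi$ by at least
\[
\frac1N\Big(\frac{\|g\|^2}2-\frac{\tau\|g\|}8\Big)\ge\frac{\tau^2}{16N}.
\]
So at most $16N^2/\tau^2$ updates occur when the estimates are accurate, and we abort if more are needed. In particular, $\theta$ stays polynomially bounded. A fresh batch with error at most $\tau/8$ passes the test in Step~2. By Hoeffding's inequality and a union bound, batch sizes and $\log(1/\zeta)$ polynomial in $N$ and $1/\varepsilon$ make the total probability of any error at most $\rho/2$.

\paragraph{The process of Lemma~\ref{lemsigns}:} We use convex body sampling in its usual finite-precision form.

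\begin{fact}[\cite{lv}]
Let $K$ be a convex body with a membership oracle and $[-a,a]^s\subseteq K\subseteq[-1,1]^s$. In time polynomial in $s$, $1/a$ and $\log(1/\zeta)$, one can sample a rational point that can be coupled to lie within distance $\zeta$ of a uniform point of $K$ with probability at least $1-\zeta$.
\end{fact}

Consider a round with $m'\le m$ active coordinates, where $m'\ge1$, and write $y=\sum_i\xi_iu_i$. The body
\[
K=\{(\xi,z,z')\in[-1,1]^{m'}\times\R^n\times\R^n:\ |z_r|,|z'_r|\le1-y_r^2\text{ for all }r\}
\]
is convex and contains the cube with $a=1/(2m)$. The $\xi$-component of a uniform point of $K$ has exactly the distribution of Lemma~\ref{lemstep}.

Sample this component approximately and divide it by $1+m\zeta$. If the result violates $\|\xi\|_\infty\le1$ or $\|y\|_\infty\le1$, replace it by $0$. Then multiply it by a fair random sign. The step has mean exactly zero and always satisfies both constraints. With probability at least $1-\zeta$, each coordinate is within $(m+1)\zeta$ of that of an exact sample.

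The function $g_{t+1}$ takes values in $[0,1]$ and satisfies $|g_{t+1}(z)-g_{t+1}(z')|\le(1+100\alpha_T^2)\sqrt{|z-z'|}$. Each supermartingale inequality therefore holds up to an additive error of $\zeta+m(1+100\alpha_T^2)\sqrt{(m+1)\zeta}$. A polynomial value of $\log(1/\zeta)$ makes the sum over the $T$ rounds at most $\eta$. The number of rounds is polynomial, and each round adds polynomially many bits to $x$, so the running time is polynomial.

\end{document}
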